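# Tight Conditions for Clarke Stationarity in Pattern Search with Prescribed Poll Sets and No Mesh Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet (2004) exhibited a pattern search instance that misses Clarke stationarity on a Lipschitz function. We determine how far this failure extends among methods that prescribe one poll set for each mesh size and never coarsen the mesh. The poll directions may be asymptotically dense, and objectives are assumed to have bounded level sets.

When the search step is arbitrary, a Clarke stationary limit point is guaranteed for all locally Lipschitz functions if and only if the cosine measures of the poll sets have limit superior one. For convex functions, the least number of directions per poll that permits this guarantee equals the Hadwiger illumination number, which is at least $2^n$.

The failure also occurs with no search step. For $n\ge2$ and every sequence of orthogonal poll sets whose successive radii have ratios in a compact subset of $]1,\infty[$, we construct a Lipschitz function and a starting point for which no limit point is Clarke stationary, whatever the polling order. A last example allows coarsening: with a random search step, OrthoMADS and LTMADS fail with high probability on the maximum norm when $n\ge8$ and the starting point is a distant integer vector.

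**Keywords:** pattern search, mesh adaptive direct search, Clarke stationarity, cosine measure, illumination of convex bodies

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a locally Lipschitz function to be minimized using only its values. A natural target is a Clarke stationary point (Clarke, 1990), that is, a point $\hat x$ where

$$f^\circ(\hat x;u)=\limsup_{y\to\hat x,\ t\downarrow0}\frac{f(y+tu)-f(y)}{t}\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$

For the generalized pattern search (GPS) methods of Torczon (1997), Audet and Dennis (2003) establish this inequality on a positive spanning set of directions. Audet (2004) shows that one cannot expect it in every direction. His Example F (Theorem 5.4 and Proposition 5.5) uses three particular directions in $\mathbb R^2$ and a tailored search step. Its iterates converge to a point where the gradient exists and (1) fails. Kolda et al. (2003) discuss a similar failure on a convex function.

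Mesh adaptive direct search (MADS) was designed to remove this limitation. Its instances LTMADS (Audet and Dennis, 2006) and OrthoMADS (Abramson et al., 2009) use directions that become dense in the unit sphere. The MADS theory yields (1) when the directions of the unsuccessful polls *whose centers approach $\hat x$* are dense. If there are several limit points, this is stronger than density over the whole run.

The closest earlier work is Example 1 of Audet et al. (2024). There, a search step alternates between two corners of the level sets of $\|\cdot\|_\infty$ in $\mathbb R^2$ and defeats a specially ordered dense sequence of directions used in a revealing step. Three of our examples build on this idea of moving the incumbent to a place where the next directions are useless. Huang and Zhang (2026) study a different cause of failure, in which random poll sets contain a descent direction too rarely.

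We replace examples about particular directions by theorems about all prescribed sequences of poll sets. For methods without coarsening and with an arbitrary search step, we characterize the sequences that guarantee stationarity on Lipschitz functions. We also find the exact poll size needed on convex functions. For orthogonal poll sets that shrink at a regular geometric pace, we obtain the conclusion of Example F at every limit point, with no search step and regardless of density.

Section 2 defines the algorithms and summarizes the results. Sections 3 and 4 treat Lipschitz functions, with and without a search step. Section 5 treats convex functions, and Section 6 discusses the scope of the results.

**Notation.** $\mathbb N$ contains zero, $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is an open ball. The cosine measure of a finite set $P$ of non-zero vectors is

$$\operatorname{cm}(P)=\min_{\|u\|=1}\max_{d\in P}\frac{u^Td}{\|d\|}.$$

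## 2. Pattern search with prescribed poll sets

### 2.1. The algorithms

Fix $\delta_0>0$ and $\tau>1$. The mesh size at *level* $\ell\in\mathbb N$ is $\delta_\ell=\tau^{-\ell}\delta_0$. A *schedule* is a sequence of finite positive spanning sets $P_\ell\subset\delta_\ell\mathbb Z^n\setminus\{0\}$ such that, for some $h_0>0$ and $\theta\in\,]0,1[$,

$$\|d\|\le h_0\theta^\ell\qquad\text{for all }d\in P_\ell. \tag{2}$$

**Pattern search with schedule $\{P_\ell\}$**

- INITIALIZATION: Choose $x_0$ and set $k=\ell=0$.
- SEARCH: Evaluate $f$ on a finite, possibly empty, subset of $x_k+\delta_\ell\mathbb Z^n$.
- POLL: If no value below $f(x_k)$ was found, look for one in $x_k+P_\ell$.
- UPDATE: If a point with a lower value was found, let $x_{k+1}$ be such a point. Otherwise set $x_{k+1}=x_k$ and increase $\ell$ by one. Increase $k$ and return to the SEARCH.

Suppose that $\tau$ is rational. The choice $P_\ell=\delta_\ell D$, where $D$ is a fixed positive spanning set generating $\mathbb Z^n$, gives GPS without coarsening. Examples D, E and F of Audet (2004) have this form. Schedules with cosine measures bounded away from zero give MADS instances without coarsening.

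If $f$ has bounded level sets, only finitely many mesh points can be visited at each level. Every level $\ell$ therefore ends with an unsuccessful poll, whose center we denote by $z_\ell$. The next lemma is the basic argument of Audet and Dennis (2003, 2006).

**Lemma 2.1.** *Let $f$ be locally Lipschitz. If, along a subsequence, $z_\ell\to\hat x$ and $d_\ell/\|d_\ell\|\to u$ with $d_\ell\in P_\ell$, then $f^\circ(\hat x;u)\ge0$.*

**Proof:** Put $t=\|d_\ell\|$, which tends to zero. Then $f(z_\ell+tu)=f(z_\ell+d_\ell)+o(t)\ge f(z_\ell)+o(t)$. □

We call a schedule *reliable* for a class of functions if, for each $f$ in the class with bounded level sets, every run has a Clarke stationary limit point. This includes all starting points and all search strategies.

Our constructions may assume that $h_0$ is small. Indeed, a run on $F$ with mesh sizes $\delta_\ell/R$ and schedule $\{P_\ell/R\}$ becomes, after multiplication by $R$, a run on $f(x)=RF(x/R)$ with the original schedule.

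### 2.2. Summary of the results

Example 1 shows that a schedule is reliable for locally Lipschitz functions exactly when $\limsup_\ell\operatorname{cm}(P_\ell)=1$ (Theorem 3.2). For $n\ge2$, this excludes every schedule with poll sets of bounded cardinality.

Example 2 removes the search step for the orthogonal schedules defined in Section 4. The poll itself carries the incumbent to places where it fails (Theorem 4.2).

Example 3 shows that the least poll size compatible with reliability for convex functions is the largest illumination number of a convex body in $\mathbb R^n$ (Theorem 5.2).

In these three examples the objective depends on the schedule. Example 4 uses one objective and one search strategy against a family of poll rules that may be random and may coarsen the mesh (Theorem 5.3).

## 3. Lipschitz functions with an arbitrary search

### 3.1. A norm with narrow dents

Take $M\ge1$, points $y_i$ with $\|y_i\|>1$, and depths $a_i>0$, for $i\in\mathbb N$, such that

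$$a_i\le\min\Big\{\frac{\|y_i\|-1}{8},\frac1{64M}\Big\},\qquad \lim_{i\to\infty}\frac{a_i}{\|y_i\|-1}=0. \tag{3}$$

With $\nu_i=y_i/\|y_i\|$, define the norms

$$N_i(v)=\tfrac14|\nu_i^Tv|+M\|v-(\nu_i^Tv)\nu_i\|$$

and the functions

$$\varphi_i(x)=\max\{0,\,a_i-N_i(x-y_i)\},\qquad f(x)=\|x\|-\sup_i\varphi_i(x). \tag{4}$$

Each dent $\varphi_i$ has a gentle slope in the radial direction and a steep slope across it. Since $\|v\|/4\le N_i(v)\le(M+1)\|v\|$, it is $(M+1)$-Lipschitz and vanishes outside $B(y_i,4a_i)$.

**Lemma 3.1.** *The function (4) is Lipschitz and has bounded level sets. It satisfies $f^\circ(x;-x/\|x\|)\le-\frac12$ for all $x\ne0$. At every unit vector $\hat x$ it is differentiable, with $\nabla f(\hat x)=\hat x$.*

**Proof:** The function $\varphi=\sup_i\varphi_i$ is bounded and Lipschitz, which proves the first claim.

Fix $x\ne0$ and let $\nu=x/\|x\|$. If $\varphi_i$ is not identically zero on $B(x,1/(16M))$, then $\|y_i-x\|\le1/(8M)$. Consequently

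$$\|\nu_i-\nu\|\le\frac{2\|y_i-x\|}{\|y_i\|}\le\frac1{4M},\qquad N_i(\nu)\le\frac12.$$

Thus $|\varphi(x'-t\nu)-\varphi(x')|\le t/2$ whenever $t>0$ and both points lie in that ball. The Euclidean norm is smooth near $x$, with derivative $-1$ at $x$ along $-\nu$. The second claim follows.

If $\varphi_i(x)>0$, then (3) gives $\|x\|-1\ge(\|y_i\|-1)/2$. Hence each $\varphi_i$ vanishes near $\hat x$, and for every $x$,

$$\varphi_i(x)\le\frac{2a_i}{\|y_i\|-1}\,\|x-\hat x\|.$$

The coefficients tend to zero, so $\varphi(x)=o(\|x-\hat x\|)$. □

### 3.2. Example 1: Poll sets that leave a gap

Suppose that $\limsup_\ell\operatorname{cm}(P_\ell)<1$. Then $n\ge2$, and every finite set has cosine measure less than one. There are therefore an angle $\alpha\in\,]0,\pi/2[$ and unit vectors $u_\ell$ such that $u_\ell$ makes an angle of at least $\alpha$ with each element of $P_\ell$.

Set $h_\ell=h_0\theta^\ell$, $a_\ell=h_\ell$ and $M=1/\sin(\alpha/2)$. Note that $\delta_\ell\le h_\ell$. Let $y_0=-(1+\sqrt{h_0})u_0$, and choose successively

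$$y_\ell\in y_{\ell-1}+\delta_\ell\mathbb Z^n\quad\text{with}\quad \|y_\ell+(1+\sqrt{h_\ell})u_\ell\|\le\sqrt n\,h_\ell.$$

For small $h_0$, condition (3) holds, the angle between $-\nu_\ell$ and $u_\ell$ is at most $\alpha/2$, and $\|y_\ell\|-\|y_{\ell+1}\|>8h_\ell$ for all $\ell$. Define $f$ by (4).

**Theorem 3.2.** *A schedule is reliable for locally Lipschitz functions if and only if $\limsup_\ell\operatorname{cm}(P_\ell)=1$. When this condition fails, there is a run on a Lipschitz function with bounded level sets for which every limit point has a gradient of norm one and is not Clarke stationary.*

**Proof:** If the condition holds, take a subsequence along which $\operatorname{cm}(P_\ell)\to1$ and $z_\ell$ converges. Lemma 2.1 then applies to every unit vector $u$.

Otherwise use the construction above. The balls $B(y_\ell,4h_\ell)$ are disjoint, so $f(y_\ell)=\|y_\ell\|-h_\ell$. These values decrease strictly. For $d\in P_\ell$,

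$$f(y_\ell+d)-f(y_\ell)\ge\nu_\ell^Td+\min\{h_\ell,N_\ell(d)\}.$$

The right side is non-negative if $\nu_\ell^Td\ge0$. If $\nu_\ell^Td<0$, the angle between $d$ and $-\nu_\ell$ lies in $[\alpha/2,\pi/2]$. Then $N_\ell(d)\ge\|d\|$ and $h_\ell\ge\|d\|$, so it is again non-negative.

Start at $y_0$. At the first iteration of each level $\ell\ge1$, let the search propose $y_\ell$, and leave it empty at all other iterations. Every proposal succeeds and every poll fails. All limit points lie on the unit sphere, where Lemma 3.1 applies. □

For $n=1$ every positive spanning set has cosine measure one. The criterion thus accounts for the difference between one and two dimensions observed by Audet (2004).

## 4. Lipschitz functions with an empty search

Let $n\ge2$. Call a schedule *orthogonal* if $P_\ell=h_\ell Q_\ell$, where $Q_\ell$ consists of an orthonormal basis and its negative, and

$$1<\mu_-\le h_{\ell-1}/h_\ell\le\mu_+<\infty\qquad(\ell\ge1). \tag{5}$$

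Coordinate search is one example. Another comes from the Householder construction of Abramson et al. (2009). Take $q_\ell\in\mathbb Z^n$ with $\|q_\ell\|^2/2^\ell\to1$, let $P_\ell$ consist of the columns of $\pm4^{-\ell}(\|q_\ell\|^2I-2q_\ell q_\ell^T)$, and discard finitely many initial levels. The poll directions are dense if the directions of the $q_\ell$ are.

We first prescribe the iterates and then fit a function to them. Riis et al. (2018) proceed in this order to build a non-Lipschitz counterexample for another derivative-free method. Here the difficulty is to keep one Lipschitz constant along an infinite path.

Throughout this section, all constants, including those in $O(\cdot)$, depend only on $n$, $\mu_-$ and $\mu_+$. We take $h_0$ below a threshold that depends only on these numbers.

### 4.1. Example 2: A path made of poll steps

Let $\Lambda_\ell$ be the cubic lattice generated by $P_\ell$, and put

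$$s_\ell=\sqrt{h_\ell},\qquad r_\ell=1+2\sum_{j\ge\ell}s_j,\qquad \rho_\ell=r_\ell-s_\ell.$$

Thus $r_{\ell+1}=\rho_\ell-s_\ell$ and $r_\ell=1+O(s_\ell)$. Fix a great circle $S$ of the unit sphere, points $\omega_\ell\in S$, and arcs $\Gamma_\ell\subset S$ from $\omega_\ell$ to $\omega_{\ell+1}$. They will be chosen in Section 4.2, and no constant depends on that choice.

The closed sets $\mathbb N$ and $\{\sqrt{1+j^2}:j\in\mathbb N\}$ meet only at $1$. By compactness of $[\mu_-,\mu_+]$, there is a constant $0<\eta\le\min\{1,\mu_--1\}$ such that, for each $\ell\ge1$, some $\sigma_\ell\in\{0,1\}$ satisfies

$$\big|\sqrt{\sigma_\ell+j^2}-h_{\ell-1}/h_\ell\big|\ge\eta\qquad\text{for all }j\in\mathbb N. \tag{6}$$

Set $\sigma_0=0$.

Stage $\ell$ of the path begins with a point $p_\ell$ and a unit vector $e_\ell$ satisfying

$$\|p_\ell\|=r_\ell+O(h_\ell),\qquad \|p_\ell-\omega_\ell\|=O(s_\ell),\qquad -\omega_\ell^Te_\ell\ge n^{-1/2}. \tag{7}$$

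Initially $p_0=r_0\omega_0$ and $e_0=-\omega_0$. We form a walk with steps in $P_\ell$, in three legs.

*First leg.* Expanding $-\omega_\ell^Te_\ell$ in an orthonormal basis contained in $Q_\ell$ gives $b\in Q_\ell$ with $b^Te_\ell>0$ and $-b^T\omega_\ell\ge n^{-3/2}$. Choose $b'\in Q_\ell$ orthogonal to $b$ with $e_\ell^Tb'\ge0$. From $p_\ell$, follow the points

$$p_\ell+h_\ell(\sigma_\ell b'+jb),\qquad j=0,1,\dots,$$

until the norm is at most $\rho_\ell$. Omit $j=0$ if $\sigma_\ell=0$.

*Second leg.* Consider the curve that goes radially from the last point to the sphere of radius $\rho_\ell$, then along a shortest arc of that sphere to $\rho_\ell\omega_\ell$, and then along $\rho_\ell\Gamma_\ell$. The edges of the closed cells of $p_\ell+\Lambda_\ell$ meeting this curve form a connected graph. Walk in this graph to a vertex of a cell containing $\rho_\ell\omega_{\ell+1}$.

*Third leg.* Choose $e_{\ell+1}\in Q_\ell$ with $-\omega_{\ell+1}^Te_{\ell+1}\ge n^{-1/2}$. Repeat the step $h_\ell e_{\ell+1}$ until the norm is at most $r_{\ell+1}$, and call the endpoint $p_{\ell+1}$.

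In $B(\omega_\ell,n^{-3/2}/4)$, the derivative of the norm along $b$ is at most $-n^{-3/2}/2$. The same holds near $\omega_{\ell+1}$ along $e_{\ell+1}$. Hence the first and third legs have length $O(s_\ell)$, and the norm decreases along them at least at this fixed rate, apart from the possible step $h_\ell b'$. On the second leg the norm is $\rho_\ell+O(h_\ell)$. In particular, (7) holds for $\ell+1$. Its constants do not accumulate, because the third leg always starts within $\sqrt n\,h_\ell$ of $\rho_\ell\omega_{\ell+1}$.

Define stage $\ell$ to be a shortest subsequence of this walk that goes from $p_\ell$ to $p_{\ell+1}$ and still has its steps in $P_\ell$. By minimality, its points are distinct, and two of them differ by an element of $P_\ell$ only if they are consecutive.

Concatenate the stages into $y_0,y_1,\dots$, listing each junction once. Let $I_\ell$ be the set of indices of stage $\ell$, including both endpoints. The points that matter at level $\ell$ form the set

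$$E_\ell=\{y_i+d:\ i\in I_\ell,\ d\in P_\ell\cup\{0\}\}.$$

The construction has three immediate consequences.

- **(a)** If $j\le i$ belong to $I_\ell$, then $\|y_i\|\le\|y_j\|+O(h_\ell)$. Hence $r_{\ell+1}-O(h_\ell)\le\|w\|\le r_\ell+O(h_\ell)$ for $w\in E_\ell$.
- **(b)** If $w\in E_j$, $w'\in E_\ell$ and $\ell\ge j+2$, then $\|w\|-\|w'\|\ge2s_{j+1}-O(h_j)\ge s_{j+1}$. For small $h_0$, this exceeds any given constant multiple of $h_j$.
- **(c)** If $i\in I_\ell$, then $y_i/\|y_i\|$ is within $O(s_\ell)$ of $\Gamma_\ell$.

Let $\ell(i)$ be the smallest $\ell$ with $i\in I_\ell$, and put $t_i=h_{\ell(i)}$. Define target values and depths by

$$c_i=\min_{j\le i}\big(\|y_j\|-2t_j\big)+\frac{t_i}{i+1},\qquad a_i=\|y_i\|-c_i.$$

Since $\{t_i\}$ is non-increasing, $\{c_i\}$ is strictly decreasing.

**Lemma 4.1.** *There are constants $A$ and $C$ with the following properties. For all $i$, $t_i\le a_i\le At_i$. If $w\in E_\ell$ and $\|w-y_i\|<4a_i$, then one of these alternatives holds:*

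*(i) $i\in I_\ell$, $w-y_i\in\Lambda_\ell$ and $\|w-y_i\|\le Ch_\ell$.*

*(ii) For some $j\ge1$ with $\ell(i)\in\{j-1,j\}$, one has $\|y_i-p_j\|\le Ch_j$ and $\|w-y_i\|\ge\eta h_j$. Moreover, $w-y_i=d'+d''$, where $d'\in\Lambda_{j-1}$ and $d''\in\Lambda_j$ have norms at most $Ch_j$.*

**Proof:** The definitions give

$$t_i\le a_i\le\max_{j\le i}\big(\|y_i\|-\|y_j\|+2t_j\big).$$

Terms with $\ell(j)\ge\ell(i)-1$ are at most $O(t_i)$ by (a), and the others are negative by (b). This provides $A$.

If $i\in I_\ell$, then $t_i\le\mu_+h_\ell$ and (i) holds. Suppose that $i\notin I_\ell$. By (b), $\ell(i)=\ell\pm1$. Put $j=\max\{\ell,\ell(i)\}$. The index of $p_j$ belongs to $I_\ell$ and to $I_{\ell(i)}$, so $y_i\ne p_j$.

One of $w,y_i$ lies in $E_{j-1}$ and the other in $E_j$. They are $O(h_j)$ apart, so by (a) both have norm $r_j+O(h_j)$. The former must then be on, or one poll step from, the third leg of stage $j-1$. Likewise, the latter is on or next to the first leg of stage $j$. Since the norm decreases at a fixed rate along these legs, both points are within $O(h_j)$ of $p_j$. Writing $w-y_i=(w-p_j)+(p_j-y_i)$ gives the required decomposition.

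For the lower bound on the distance, measure positions from $p_j$, and write $e=e_j$, $h=h_j$ and $h'=h_{j-1}$. Every point $x$ of the first leg of stage $j$ satisfies $e^Tx\ge0$.

If $\ell=j$, then $y_i=-\kappa h'e$ for an integer $\kappa\ge1$, whereas $e^Tw\ge-h$. The distance is at least $h'-h\ge\eta h$.

If $\ell=j-1$, then $e^Ty_i\ge0$ and $w=-\kappa h'e+d$, with $\kappa\in\mathbb N$ and $d\in P_{j-1}\cup\{0\}$. Thus $e^Tw\le-h'$, or $w=0$, or $\|w\|=h'$. In the first two cases the distance is at least $h$. In the third it is at least $\big|\|y_i\|-h'\big|\ge\eta h$, by (6). □

### 4.2. The route and the objective function

We now choose the route so that the short vectors in Lemma 4.1 are never close to radial.

Let $U_\ell$ be the set of directions of the non-zero vectors of $\Lambda_\ell$ with norm at most $Ch_\ell$. Put $V_0=U_0$. For $\ell\ge1$, let $V_\ell$ be the set of directions of the non-zero sums $d'+d''$, where $d'\in\Lambda_{\ell-1}$ and $d''\in\Lambda_\ell$ have norms at most $Ch_\ell$.

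These sets are symmetric about the origin, $U_\ell\subset V_\ell$, and $|V_\ell|\le J$ for a constant $J\ge1$. Each $U_\ell$ is an orthogonal image of one fixed finite set. Its distinct elements are therefore separated by angles of at least a constant $\gamma\in\,]0,1]$. Put $\varepsilon=\gamma/(8J)$. A *cap* will mean an open spherical cap of angular radius $\varepsilon$. Each cap covers a length of at most $2\varepsilon$ on $S$.

Choose $\omega_0\in S$ outside the caps centered in $V_0$. Suppose that $\omega_\ell$ lies outside those centered in $V_\ell$. Remove from $S$ the caps centered in $U_\ell$. The component containing $\omega_\ell$ has length at least $\gamma-2\varepsilon>\gamma/2$, while the caps centered in $V_{\ell+1}$ cover a length of at most $2\varepsilon J=\gamma/4$. Choose $\omega_{\ell+1}$ in this component and outside the latter caps, and take $\Gamma_\ell$ within the component. By induction,

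$$\angle(\Gamma_\ell,U_\ell)\ge\varepsilon,\qquad \angle(\omega_\ell,V_\ell)\ge\varepsilon\qquad(\ell\in\mathbb N). \tag{8}$$

Set $M=A\mu_+/(\eta\sin(\varepsilon/2))$. We have $a_i\le Ah_{\ell(i)}$, and (a) gives $\|y_i\|-1\ge s_{\ell(i)+1}$. Condition (3) therefore holds for small $h_0$. Define $f$ by (4).

**Theorem 4.2.** *For every orthogonal schedule in dimension $n\ge2$, there are a starting point and a Lipschitz function with bounded level sets such that the algorithm of Section 2.1, with an empty search, behaves as follows.*

*(i) Each poll set contains at most one improving point.*

*(ii) At every limit point $\hat x$, the gradient exists and has norm one, and $f^\circ(\hat x;-\nabla f(\hat x))\le-\frac12$.*

*In particular, no limit point is Clarke stationary, under complete polling or under opportunistic polling in any order.*

**Proof:** We first show that

$$\varphi_i(w)=0\qquad\text{whenever }w\in E_\ell\text{ and }w\ne y_i. \tag{9}$$

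This is clear if $\|w-y_i\|\ge4a_i$. Otherwise Lemma 4.1 applies, and both alternatives give $\|w-y_i\|\ge\eta t_i/\mu_+$.

In the first alternative, the direction of $w-y_i$ belongs to $U_\ell$, and $\nu_i$ is within angle $\varepsilon/2$ of $\Gamma_\ell$ by (c). In the second, that direction belongs to $V_j$, and $\nu_i$ is within angle $\varepsilon/2$ of $\omega_j$ by (7). By (8) and symmetry, $w-y_i$ makes an angle of at least $\varepsilon/2$ with both $\nu_i$ and $-\nu_i$. Hence

$$N_i(w-y_i)\ge M\sin(\varepsilon/2)\,\frac{\eta t_i}{\mu_+}=At_i\ge a_i,$$

which proves (9).

Lemma 4.1 with $w=y_i$ also shows that $y_i\in E_\ell$ implies $i\in I_\ell$. In particular, all the $y_i$ are distinct. By (9), $f(y_i)=c_i$, and $f(w)=\|w\|$ at all other points of $\bigcup_\ell E_\ell$.

Start at $y_0$, and suppose that the incumbent at level $\ell$ is $y_i$ with $i\in I_\ell$. A poll point $w$ outside the path satisfies

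$$f(w)\ge\|y_i\|-h_\ell\ge\|y_i\|-a_i=c_i.$$

A poll point on the path belongs to stage $\ell$, so it is the predecessor or the successor of $y_i$ in that stage. Only the successor has a lower value.

The algorithm therefore follows stage $\ell$ to $p_{\ell+1}$, fails there, and begins stage $\ell+1$. This proves (i). By (a), $\|y_i\|\to1$, and Lemma 3.1 gives (ii). □

This run uses only local trial points, has steps tending to zero, and always accepts the best poll point. With the poll radius in place of the mesh size, these are the three additional requirements under which Torczon (1997) obtains her strongest result for smooth functions. For Lipschitz functions they do not ensure even one stationary limit point, whether or not the directions are dense.

## 5. Convex functions

### 5.1. Example 3: The least number of poll directions

Let $K$ be a convex body, that is, a compact convex set with non-empty interior. A set $P$ *illuminates* $K$ if, for each boundary point $x$, there are $d\in P$ and $t>0$ with $x+td\in\operatorname{int}K$. The illumination number of $K$ is the least cardinality of such a set. Its maximum over all convex bodies in $\mathbb R^n$ is finite and is denoted by $H_n$ (see Boltyanski et al., 1997).

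The cube needs a different direction for each vertex, so $H_n\ge2^n$. The Hadwiger–Boltyanski conjecture asserts equality, which Levi (1955) proved for $n=2$. A recent preprint of Gorodzha (2026) gives $H_n\le2^n(n\log n+n\log\log n+O(n))$. Our proofs do not use these last two results.

Suppose that no $P_\ell$ illuminates $K$. After translating and dilating $K$, assume that it contains $B(0,2\sqrt n\,\delta_0)$. Let $g(x)=\inf\{t>0:x\in tK\}$ be its gauge. For each $\ell$, an unilluminated boundary point $u_\ell$ satisfies

$$g(u_\ell)=1,\qquad g(u_\ell+td)\ge1\quad(t>0,\ d\in P_\ell). \tag{10}$$

Choose $\beta>0$ with $\beta^2(1-\tau^{-1/2})^2\ge2(1+\beta)$, and put $\lambda_\ell=1+\beta\tau^{-\ell/2}$. Let $y_0=\lambda_0u_0$. Choose successively $y_\ell\in y_{\ell-1}+\delta_\ell\mathbb Z^n$ so that the rounding errors $\xi_\ell=y_\ell-\lambda_\ell u_\ell$ satisfy $\|\xi_\ell\|\le\sqrt n\,\delta_\ell$. Then $g(\pm\xi_\ell)\le\tau^{-\ell}/2$. Define

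$$\psi_j(x)=2\lambda_jg(x-\xi_j)-\lambda_j^2,\qquad f=\sup_j\psi_j.$$

This function is convex and Lipschitz, with bounded level sets.

**Proposition 5.1.** *If some convex body is illuminated by none of the sets $P_\ell$, then the schedule is not reliable for convex functions.*

**Proof:** Let $j\ne\ell$ and $i=\min\{j,\ell\}$. Subadditivity gives $g(y_\ell-\xi_j)\le\lambda_\ell+\tau^{-i}$. Also, $|\lambda_j-\lambda_\ell|\ge\beta(1-\tau^{-1/2})\tau^{-i/2}$. Therefore

$$\psi_j(y_\ell)\le\lambda_\ell^2-(\lambda_j-\lambda_\ell)^2+2(1+\beta)\tau^{-i}\le\lambda_\ell^2=\psi_\ell(y_\ell).$$

Thus $f(y_\ell)=\lambda_\ell^2$ decreases strictly to $1$. For $d\in P_\ell$, (10) gives

$$f(y_\ell+d)\ge2\lambda_\ell\,g(\lambda_\ell u_\ell+d)-\lambda_\ell^2\ge f(y_\ell).$$

With the search rule used in the proof of Theorem 3.2, the algorithm visits exactly the points $y_\ell$. Every limit point has value $1$. However, $\psi_j(0)\le g(-\xi_j)^2\le\frac14$ for all $j$, so $f(0)\le\frac14$. A Clarke stationary point of a convex function is a minimizer, so no limit point is stationary. □

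**Theorem 5.2.** *There is a schedule that is reliable for convex functions on $\mathbb R^n$ and satisfies $|P_\ell|\le m$ for all $\ell$ if and only if $m\ge H_n$.*

**Proof:** If $m<H_n$, apply Proposition 5.1 to a body with illumination number $H_n$.

For the converse, enumerate as $Z_1,Z_2,\dots$ the positive spanning sets of at most $H_n$ non-zero integer vectors. Assign to them disjoint infinite sets of levels. By discarding finitely many levels for each $j$, ensure that the vectors of $Z_j$ have norm at most $\tau^{\ell/2}$ at each of its levels. Put $P_\ell=\delta_\ell Z_j$ at these levels and $P_\ell=\delta_\ell Z_1$ at all remaining ones. Condition (2) holds with $\theta=\tau^{-1/2}$.

Every convex body $K$ is illuminated by some $Z_j$. Indeed, compactness of its boundary shows that illumination survives small perturbations of the directions, so they can be taken rational, and then integer. An illuminating set is positive spanning: for $v\ne0$, a direction $d$ illuminating a minimizer of $v^Tx$ over $K$ has $v^Td>0$.

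Let $f$ be convex with bounded level sets, and suppose that a run has $c=\lim_kf(x_k)>\min f$. Then $K=\{x:f(x)\le c\}$ is a convex body with interior $\{x:f(x)<c\}$. Take $Z_j$ illuminating $K$, and a limit point $\hat x$ of $z_\ell$ along the levels assigned to $Z_j$.

Since $f(\hat x)=c$, there are $d\in Z_j$ and $t>0$ with $f(\hat x+td)<c$. For convex functions, $f^\circ$ is the ordinary directional derivative, so $f^\circ(\hat x;d)<0$. This contradicts Lemma 2.1. Hence $f(x_k)\to\min f$, and every limit point is a minimizer. □

The conjecture $H_n=2^n$ is thus equivalent to the existence of a schedule with at most $2^n$ directions per poll that is reliable for convex functions. If cosine measures bounded away from zero are also required, adding the $2n$ coordinate steps to the schedule above suffices.

No orthogonal schedule is reliable for convex functions. For $n\ge3$ this follows from $2n<2^n$. For $n=2$, take a triangle and its bounding rectangle with sides parallel to the poll directions. Each of the four sides contains a vertex of the triangle, so some vertex is a corner of the rectangle. That vertex is not illuminated, and Proposition 5.1 applies.

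### 5.2. Example 4: The maximum norm with mesh coarsening

We now leave the setting of Section 2.1 and consider algorithms with the following properties.

- **(M1)** The level $\ell\in\mathbb Z$ starts at zero. It increases by one after a failure, and decreases by zero or one after a success.
- **(M2)** The search may use any point of $\delta_\ell\mathbb Z^n$, where $\delta_\ell=\min\{1,4^{-\ell}\}$. An improving search point ends the iteration.
- **(M3)** A poll at level $\ell$ uses at most $m$ steps $d$, each with $\|d\|_\infty\le c\,2^{-\ell}$.
- **(M4)** The level and the poll steps are determined by a random seed and the list of earlier outcomes: search success, poll success or failure.

OrthoMADS, as defined by Abramson et al. (2009), has these properties with $m=2n$ and $c=1$. LTMADS has them with $m\le2n$ and $c\le n$. In both cases (M2) holds when $x_0\in\mathbb Z^n$, because the MADS mesh is anchored at all previously evaluated points.

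Let $f(x)=\|x\|_\infty$, and group the iterations into rounds. The first iteration of a round searches at $ts$. Here $t$ is the largest multiple of $\delta_\ell$ strictly below $f(x_k)$, and $s$ is uniform on $\{-1,1\}^n$, independently of the seed and the past. This search succeeds. The following iterations have an empty search, and the round ends at the first poll success or after two failures. If the origin is reached, all later searches are empty.

The proof below applies Markov's inequality to a sum of step sizes, as do Huang and Zhang (2026, Theorem 3.1).

**Theorem 5.3.** *Assume (M1)–(M4) and $10m<2^n$, and put $\kappa=\frac12+5m2^{-n}$. With the objective and search above, and $x_0\ne0$, the probability of having a Clarke stationary limit point is at most*

$$\frac{1+2c}{(1-\kappa)\|x_0\|_\infty}.$$

*This applies to OrthoMADS and LTMADS for $n\ge8$ and $x_0\in\mathbb Z^n\setminus\{0\}$. For OrthoMADS the bound is at most $16/\|x_0\|_\infty$.*

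**Proof:** Let $X_j=2^{-\ell}$ at the start of round $j$, and set $X_j=0$ once the origin has been reached. Condition on the seed and on all earlier rounds.

If $t=0$, then $X_{j+1}=0$. If $t>0$, a step $d$ can improve on $ts$ only when $s_id_i<0$ for all $i$, which holds for at most one $s$. By (M4), the two poll sets that the round may use are determined before $s$ is drawn. Each of them contains an improving step with probability at most $m2^{-n}$.

We have $X_{j+1}\le4X_j$ if the first poll succeeds, $X_{j+1}\le2X_j$ if the second succeeds, and $X_{j+1}\le X_j/2$ otherwise. The conditional expectation of $X_{j+1}$ is therefore at most

$$\Big(\frac12+\frac72m2^{-n}+\frac32m2^{-n}\Big)X_j=\kappa X_j.$$

Since $X_0=1$, it follows that $\mathbb E\sum_jX_j\le1/(1-\kappa)$.

In round $j$, the search lowers $f$ by at most $\delta_\ell\le X_j$, and polling lowers it by at most $2cX_j$. The only stationary point is the origin. It can be a limit point only if $(1+2c)\sum_jX_j\ge\|x_0\|_\infty$, and Markov's inequality gives the bound. Finally, $n\ge8$ and $m\le2n$ imply $\kappa\le13/16$. □

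## 6. Discussion

The failure found by Audet (2004) extends well beyond fixed sets of directions. For prescribed poll sets, no coarsening and an arbitrary search, Theorem 3.2 identifies the exact remedy on Lipschitz functions: individual poll sets must become dense along a subsequence. Convexity reduces the requirement to a bounded number of directions per poll, but that number is $H_n\ge2^n$. For orthogonal schedules, Theorem 4.2 shows that dropping the search and polling completely does not restore the guarantee on Lipschitz functions.

These results are consistent with the MADS theory. They show that its density hypothesis, which concerns a particular limit point, can fail at all limit points at once. They do not apply to methods that choose directions according to the position of the incumbent, such as those with the covering step of Audet et al. (2024).

Theorems 3.2, 4.2 and 5.2 are proved without coarsening. Theorem 5.3 allows coarsening, but it uses a non-local search, and we do not claim that its dimension bound is optimal. One question remains within the setting of Section 2.1: *which schedules guarantee a Clarke stationary limit point for all Lipschitz functions with bounded level sets when the search is empty?*
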